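\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Bp}{B_{\mathrm{power}}}
\newcommand{\Br}{B_{\mathrm{retrial}}}
\newcommand{\lc}{\lambda_{\mathrm{crit}}}
\newcommand{\td}{\tilde d}

\title{Retrials versus Power-of-$d$ in Mean-Field Loss Systems:\\
Single Crossing and Sharp Load Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare two routing policies for a large system of loss servers of capacity $C$, with Poisson arrivals of rate $\lambda$ per server and exponential service times of mean one. Retrial-of-$\td$ probes up to $\td$ random servers and takes the first that is not full, while power-of-$d$ takes the least loaded of $d$ random servers. All results concern the stationary blocking probabilities in the mean-field limit. Cuesta, Jonckheere, Prabhu and Brun proved that, for $\td>d$, retrials block less when $\lambda$ is sufficiently large, and their computations suggested a threshold behavior. We prove this behavior for all $C\ge1$ and $\td>d\ge1$: there is a load $\lc\ge0$ below which power-of-$d$ is strictly better and above which retrial-of-$\td$ is strictly better. We show that $\lc=0$ if and only if $C\td\ge d+d^2+\dots+d^C$, and that $\lc<t_*C$ for all parameters, where the constant $t_*=1.1884\ldots$ is the best possible. For fixed $\td>d\ge2$ we also determine the limit of $\lc/C$ as $C\to\infty$.
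\end{abstract}

\section{Introduction}

A dispatcher in a large loss system can usually inspect only a few servers per job. It can reduce blocking by inspecting more servers, or by asking each of them for more information. Two policies represent these options. Under \emph{retrial-of-$\td$}, random servers are probed one after another, each reports only whether it is full, and the job is lost after $\td$ failures. Under \emph{power-of-$d$}, the job goes to the least occupied of $d$ random servers and is lost if all of them are full. This paper determines for which loads the extra probes of the first policy are worth more than the extra information of the second.

We work with identical servers of capacity $C$, jobs of unit size, Poisson arrivals of rate $\lambda$ per server, and exponential service times of mean one. The number of servers tends to infinity. We denote the limiting stationary blocking probabilities by $\Br(\lambda)$ and $\Bp(\lambda)$.

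For queues with unlimited waiting room, the doubly exponential tails produced by power-of-$d$ were found in \cite{VDK,Mitz}. The loss version is studied in \cite{Xie} and, with heterogeneous servers and jobs, in \cite{MKMG}. Mean-field fixed points have been used to locate the load at which one policy overtakes another in other settings too, for instance for work stealing and work sharing \cite{VH}.

The closest work is that of Cuesta, Jonckheere, Prabhu and Brun \cite{CJPB}, who analyze the retrial policy and compare it with power-of-$d$. They show that $\Bp\le\Br$ when $\td=d$. For $\td>d$, their Theorem~3 gives an unspecified $\lambda_0(C,d,\td)$ beyond which $\Br<\Bp$; the proof is an expansion as $\lambda\to\infty$. Their Proposition~7 extends this inequality to all $\lambda>0$ when $(C,d,\td)=(2,2,3)$. For general parameters they observe numerically that a threshold appears to separate two regimes, and that for $(d,\td)=(2,3)$ this threshold, divided by $C$, appears to converge. We are not aware of an earlier proof of either observation.

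Our main contribution is a proof of the threshold behavior. For every $C$ and every $\td>d$, the two blocking curves meet at most once: there is $\lc=\lc(C,d,\td)\ge0$ such that
\[
\operatorname{sign}\bigl(\Bp(\lambda)-\Br(\lambda)\bigr)=\operatorname{sign}(\lambda-\lc)\qquad\text{for all }\lambda>0 .
\]
The difficulty is that the power-of-$d$ equilibrium is not explicit. We use the fact that, where the curves meet, the two systems have the same mean occupancy. We linearize both equilibria at such a point and compare the linearizations level by level, by means of a relative entropy inequality. This shows that all crossings have the same direction.

We then locate the threshold. It vanishes, so that retrials win at every load, exactly when
\[
C\td\ \ge\ d+d^2+\dots+d^C .
\]
The triple $(2,2,3)$ is a case of equality. For all parameters we have $\lc<t_*C$, where $t_*=1.1884\ldots$, and no smaller constant has this property. Thus one additional probe always suffices once the offered load exceeds the capacity by $19\%$. Finally, for fixed $\td>d\ge2$, we prove that $\lc/C$ converges as $C\to\infty$ and we characterize the limit.

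Two devices are taken from \cite{CJPB}: the backward recursion for the equilibrium, used there for computation, and the reading of power-of-$d$ as an Erlang system with state-dependent arrival rates. We also use Whitt's relative log-concavity order \cite{Whitt}; see \cite{Yu} for its connection with relative entropy.

\subsection*{Organization}
Section~\ref{sec:model} recalls the equilibrium equations and parametrizes their solutions by the blocking probability. Section~\ref{sec:unique} proves that there is at most one crossing. Section~\ref{sec:comparison} contains the two main theorems, and Section~\ref{sec:numerics} illustrates them. The auxiliary lemmas are proved in Section~\ref{sec:proofs}.

\section{Description of the model}\label{sec:model}

Let $\pi_k$ and $q_k$ be the equilibrium fractions of servers with at least $k$ jobs under retrial-of-$\td$ and power-of-$d$, respectively. With $\pi_0=q_0=1$ and $\pi_{C+1}=q_{C+1}=0$, they satisfy
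\begin{align}
k(\pi_k-\pi_{k+1})&=\Lambda(\pi_{k-1}-\pi_k),\qquad \Lambda=\lambda\sum_{j=0}^{\td-1}\pi_C^{\,j},\label{eq:retrial}\\
k(q_k-q_{k+1})&=\lambda(q_{k-1}^d-q_k^d),\label{eq:power}
\end{align}
for $1\le k\le C$. For every $\lambda>0$, each system has exactly one nonincreasing solution; see \cite[Proposition~1]{CJPB} and \cite{Xie}, where the passage to the mean-field limit is also treated. The quantities to be compared are
\[
\Br(\lambda)=\pi_C^{\td},\qquad \Bp(\lambda)=q_C^d .
\]
By \eqref{eq:retrial}, the occupancy under retrials has the \emph{Erlang law} with offered load $\Lambda$, whose weights on $\{0,\dots,C\}$ are proportional to $\Lambda^k/k!$. In particular $\pi_C=Erl_C(\Lambda)$, where $Erl_n(\Lambda)=\frac{\Lambda^n/n!}{\sum_{i\le n}\Lambda^i/i!}$.

For a tail vector $\boldsymbol q$ we write $p_k=q_k-q_{k+1}$ and $\bar q_k=\sum_{j\ge k}q_j$. The mean occupancy is $L=\bar q_1$, and for $0\le k<C$ we put
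\[
T_k=\sum_{j>k}jp_j=kq_{k+1}+\bar q_{k+1},\qquad \tau_k=T_k/L .
\]
Thus $\tau_0=1$. The mean occupancy given that it exceeds $k$ is at least $L$, so
\begin{equation}\label{eq:tauq}
\tau_k\ge q_{k+1}.
\end{equation}
It is convenient to eliminate $\lambda$ from the equations.

\begin{definition}
Let $d\ge1$ and $x>0$. A \emph{$d$-profile with parameter $x$} is a vector $1=q_0>q_1>\dots>q_C=e^{-x}$ such that, with $B=q_C^d$,
\begin{equation}\label{eq:profile}
q_k^d=B+(1-B)\tau_k,\qquad 0\le k<C .
\end{equation}
\end{definition}

The following lemma is proved in Section~\ref{sec:proofs-model}.

\begin{lemma}\label{lem:profile}
For each $x>0$ there is a unique $d$-profile, and it is smooth in $x$. Let $L_d(x)$ be its mean.
\begin{enumerate}
\item[(a)] The $d$-profile solves \eqref{eq:power} with $\lambda=L_d(x)/(1-B)$.
\item[(b)] The $1$-profile with parameter $y$ is the tail vector of the Erlang law with $\Lambda=L_1(y)/(1-e^{-y})$. The map $L_1$ is a decreasing bijection from $(0,\infty)$ onto $(0,C)$.
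\item[(c)] The functions $\Bp$ and $\Br$ are increasing bijections from $(0,\infty)$ onto $(0,1)$. If $\Bp(\lambda)=e^{-z}$, then $\Bp(\lambda)-\Br(\lambda)$ has the sign of
\[
\Psi_C(z)=L_1(z/\td)-L_d(z/d).
\]
\end{enumerate}
\end{lemma}

\section{Uniqueness of the crossing}\label{sec:unique}

Throughout this section $C\ge2$ and $\td>d\ge2$. Our aim is the following result.

\begin{prop}\label{prop:cross}
If $\Psi_C(z)=0$, then $\Psi_C'(z)<0$. In particular, $\Psi_C$ has at most one zero.
\end{prop}

We first linearize \eqref{eq:profile}. A dot denotes the operator $x\,\frac{d}{dx}$ along the family of profiles. Put
\[
x_k=-\log q_k,\qquad \delta_k=\dot x_k-x_k,\qquad \sigma=-\dot L/L ,
\]
so that $\delta_0=\delta_C=0$. For $0\le k<C$, define a probability vector $P_k$ on $\{k+1,\dots,C\}$ by
\[
P_{k,k+1}=\frac{(k+1)q_{k+1}}{T_k},\qquad P_{kj}=\frac{q_j}{T_k}\quad(j\ge k+2).
\]
With $\theta=B/(1-B)$, let
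\[
a_k=\frac1d\Bigl(1-\frac{B}{q_k^d}\Bigr)=\frac{(1-B)\tau_k}{d\,q_k^d},\qquad
J_k=\int_{\theta}^{\theta/\tau_k}\log\Bigl(1+\frac1t\Bigr)dt,
\]
and
\begin{equation}\label{eq:Xi}
\Xi_k=\sum_{j>k}P_{kj}\dot x_j+\log\tau_k-\sigma
=\sum_{j>k}P_{kj}\Bigl(\delta_j+\log\frac{T_k}{q_j}\Bigr)-\log L-\sigma .
\end{equation}

\begin{lemma}\label{lem:linear}
For $d$-profiles, and also for $1$-profiles, $\delta_k=a_k(J_k+\Xi_k)$ for $0\le k<C$. In particular, $\Xi_0=0$.
\end{lemma}

\begin{proof}
Let $h(t)=-t\log t$ and $Q=q_k^d$. We have $\dot B=-h(B)$ and $\dot\tau_k=-\tau_k(\sum_jP_{kj}\dot x_j-\sigma)$. Differentiating \eqref{eq:profile} and using $dQx_k=h(Q)$, we get
\[
dQ\,\delta_k=h(B)(1-\tau_k)-h(Q)+(1-B)\tau_k(\Xi_k-\log\tau_k).
\]
A primitive of $\log(1+1/t)$ is $(1+t)\log(1+t)-t\log t$, and evaluating it gives
\[
J_k=\frac{h(B)(1-\tau_k)-h(Q)}{(1-B)\tau_k}-\log\tau_k .
\]
The identity follows. For $k=0$ we have $\delta_0=J_0=0$ and $a_0>0$.
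\end{proof}

We say that a $d$-profile $\boldsymbol q$ with parameter $x$ and a $1$-profile $\boldsymbol\pi$ with parameter $y$ are \emph{matched} if they have the same mean $L$. By Lemma~\ref{lem:profile}(b), every $d$-profile has a unique match. Superscripts $P$ (power) and $E$ (Erlang) distinguish the quantities attached to $\boldsymbol q$ and to $\boldsymbol\pi$. For the latter we write $y_k=-\log\pi_k$, and the dot means $y\,\frac{d}{dy}$. For a matched pair we use the abbreviations
\[
s=q_C,\quad u=1-s,\quad B=s^d,\quad \kappa=\frac{1-B}{d},\qquad \beta=\pi_C,\quad r=1-\beta,\qquad \rho=\frac LC .
\]
Then $\lambda=L/(1-B)$ and $\Lambda=L/r$. Note also that
\begin{equation}\label{eq:kappa}
\kappa=\int_s^1w^{d-1}\,dw\le u-\frac{u^2}{2},\qquad\text{with equality if }d=2 .
\end{equation}

We need four more lemmas, whose proofs are given in Section~\ref{sec:proofs-unique}. The first concerns the Erlang law alone.

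\begin{lemma}\label{lem:erlang}
For a $1$-profile, $\dot y_k$ is increasing in $k$, and $\delta^E_k\ge0$ for all $k$.
\end{lemma}

The next lemma says that power-of-$d$ concentrates the occupancy more than the matched Erlang law does. The passage from a log-concave likelihood ratio to orderings of this kind is classical (see \cite{Whitt,BMP}), but we include a proof.

\begin{lemma}\label{lem:order}
For a matched pair, $\boldsymbol q\ne\boldsymbol\pi$, and $\bar q_k/\bar\pi_k$ is nonincreasing on $1\le k\le C$.
\end{lemma}

The third lemma limits the extent of this concentration.

\begin{lemma}\label{lem:bounds}
For a matched pair,
\begin{equation}\label{eq:K1}
\beta(1-\tau_k^P)\le(1-\kappa)(1-\tau_k^E),\qquad 1\le k<C .
\end{equation}
Consequently,
\begin{equation}\label{eq:K2}
\rho-\beta\ge\frac{\rho(\rho-s)}{\rho+u-\kappa}\qquad\text{and}\qquad r\ge\frac{u}{1+u-\kappa}.
\end{equation}
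\end{lemma}

The last one compares a single step of the two linearized recursions.

\begin{lemma}\label{lem:step}
For a matched pair with $d\,x\ge(d+1)y$,
\[
a_k^P\bigl(J_k^P+\Xi_k^E\bigr)\le\delta_k^E,\qquad 1\le k<C .
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:cross}]
If $\Psi_C(z)=0$, the profiles with parameters $x=z/d$ and $y=z/\td$ are matched, and Lemma~\ref{lem:step} applies to them. Since $z\Psi_C'(z)=L(\sigma^P-\sigma^E)$, we must show that $\sigma^P<\sigma^E$.

We first check that $P_k^P$ is stochastically smaller than $P_k^E$. Let $c=\bar q_{k+1}/\bar\pi_{k+1}$. By Lemma~\ref{lem:order}, $\bar q_j\le c\bar\pi_j$ for $j\ge k+2$. Hence
\[
T_k^P=(k+1)\bar q_{k+1}-k\bar q_{k+2}\ge c\,T_k^E,
\]
and for $j\ge k+2$,
\[
\sum_{i\ge j}P^P_{ki}=\frac{\bar q_j}{T_k^P}\le\frac{\bar\pi_j}{T_k^E}=\sum_{i\ge j}P^E_{ki}.
\]

Assume, for a contradiction, that $\sigma^P\ge\sigma^E$. Fix $0\le k<C$ and suppose that $\delta_j^P\le\delta_j^E$ for all $j>k$. This is true for $k=C-1$. Let
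\[
D_k=\sum_{j>k}P^P_{kj}\log\frac{P^P_{kj}}{P^E_{kj}}\ \ge 0 .
\]
We have $\log(T_k^P/q_j)=\log(T_k^E/\pi_j)-\log(P^P_{kj}/P^E_{kj})$. Therefore \eqref{eq:Xi} gives
\begin{align}
\Xi_k^P&\le\sum_{j>k}P^P_{kj}\Bigl(\delta_j^E+\log\frac{T_k^E}{\pi_j}\Bigr)-\log L-\sigma^E-D_k\nonumber\\
&=\sum_{j>k}P^P_{kj}\,\dot y_j+\log\tau_k^E-\sigma^E-D_k\ \le\ \Xi_k^E-D_k .\label{eq:KL}
\end{align}
The last step uses the stochastic order and the monotonicity of $\dot y_j$ from Lemma~\ref{lem:erlang}. If $k\ge1$, then \eqref{eq:KL} and Lemmas~\ref{lem:linear} and~\ref{lem:step} yield
\[
\delta_k^P\le a_k^P\bigl(J_k^P+\Xi_k^E\bigr)\le\delta_k^E .
\]
By backward induction, \eqref{eq:KL} holds for $k=0$, where it reads $0\le-D_0$. But $P^P_{0j}=q_j/L$ and $P^E_{0j}=\pi_j/L$, and $\boldsymbol q\neq\boldsymbol\pi$, so $D_0>0$. This contradiction proves that $\Psi_C'(z)<0$.

Finally, a smooth function on an interval with negative derivative at each of its zeros has at most one zero.
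\end{proof}

\section{Comparison at all loads}\label{sec:comparison}

Let $z_*=1.8414\ldots$ be the positive solution of $z+e^{-z}=2$, and let
\[
t_*=\frac1{1-e^{-z_*}}=1.1884\ldots
\]

\begin{theorem}\label{thm:main}
Let $C\ge1$ and $\td>d\ge1$ be integers. There is a number $\lc=\lc(C,d,\td)\ge0$ with the following properties.
\begin{enumerate}
\item[(i)] $\Br(\lambda)>\Bp(\lambda)$ for $0<\lambda<\lc$, and $\Br(\lambda)<\Bp(\lambda)$ for $\lambda>\lc$.
\item[(ii)] $\lc=0$ if and only if $C\td\ge d+d^2+\dots+d^C$.
\item[(iii)] $\lc<t_*C$.
\end{enumerate}
\end{theorem}

In view of Proposition~\ref{prop:cross}, it remains to determine the sign of $\Psi_C$ at high and at low load. After doing so we let $C\to\infty$ and show that $t_*$ is optimal.

\subsection{Comparison in the high-load regime}

\begin{prop}\label{prop:high}
Let $C\ge2$ and $\td>d\ge2$. Then $\Psi_C(z)>0$ for $0<z\le z_*$.
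\end{prop}

\begin{proof}
Let $x=z/d$, and let $y$ be the parameter of the matched $1$-profile. Suppose that $\Psi_C(z)\le0$. Since $L_1$ is decreasing, $y\le z/\td\le y'$, where $y'=z/(d+1)$. Then \eqref{eq:K2} gives
\begin{equation}\label{eq:high}
\frac1{1-e^{-y'}}\le\frac1r\le1+\frac{1-\kappa}{1-e^{-x}} .
\end{equation}
By the partial fraction expansion of $\coth$, the function
\[
\omega(t)=\frac1{1-e^{-t}}-\frac1t=\frac12+\sum_{n\ge1}\frac{2t}{t^2+(2\pi n)^2}
\]
satisfies $\omega\ge\frac12$ and $\omega'\le\frac1{12}$ on $(0,\infty)$. Rearranging \eqref{eq:high}, we obtain
\[
\frac{2-z-e^{-z}}{z}\le\omega(x)-\omega(y')-\kappa\,\omega(x)\le\frac{z}{12d(d+1)}-\frac{1-e^{-z}}{2d}.
\]
The left side is nonnegative because $z\le z_*$. The right side is negative because $1-e^{-z}\ge z/(1+z)\ge z/3$. This is a contradiction.
\end{proof}

\subsection{Comparison in the low-load regime}

\begin{prop}\label{prop:low}
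Let $C\ge2$, $\td>d\ge2$ and $S=d+\dots+d^C$. For all sufficiently small $\lambda>0$, we have $\Br<\Bp$ if $C\td\ge S$, and $\Br>\Bp$ if $C\td<S$.
\end{prop}

\begin{proof}
By \eqref{eq:profile},
\[
(k+1)q_{k+1}\le T_k=\lambda(q_k^d-B)\le\lambda q_k .
\]
Hence $q_{k+1}/q_k\to0$ as $\lambda\to0$, for each $k<C$. It follows that $T_k\sim(k+1)q_{k+1}$ and $B=o(q_k^d)$, so $q_{k+1}\sim\lambda q_k^d/(k+1)$. For retrials, $\pi_C\to0$ and $\Lambda\sim\lambda$. Therefore
\[
\Bp(\lambda)\sim\prod_{k=1}^C\Bigl(\frac\lambda k\Bigr)^{d^{C-k+1}},\qquad
\Br(\lambda)\sim\prod_{k=1}^C\Bigl(\frac\lambda k\Bigr)^{\td}.
\]
The exponents of $\lambda$ are $S$ and $C\td$, which settles the case $C\td\ne S$. If $C\td=S$, then
\[
\log\frac{\Bp(\lambda)}{\Br(\lambda)}\longrightarrow\sum_{k=1}^C\bigl(\td-d^{C-k+1}\bigr)\log k .
\]
The coefficients have sum zero and increase strictly with $k$, so this limit is positive.
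\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $C=1$ or $d=1$, then $L_d=L_1$, so $\Psi_C>0$ and we take $\lc=0$. The inequality in (ii) holds in these cases.

Let $C,d\ge2$. By Propositions~\ref{prop:cross} and~\ref{prop:high}, there is $z_C\in(z_*,\infty]$ such that $\Psi_C>0$ on $(0,z_C)$ and $\Psi_C<0$ on $(z_C,\infty)$. Put $\lc=0$ if $z_C=\infty$, and otherwise
\begin{equation}\label{eq:lc}
\lc=\frac{L_d(z_C/d)}{1-e^{-z_C}} .
\end{equation}
Part (i) follows from Lemma~\ref{lem:profile}, and part (ii) from Proposition~\ref{prop:low}. Part (iii) follows from \eqref{eq:lc}, since $L_d<C$ and $z_C>z_*$.
\end{proof}

\subsection{Comparison for large capacity}

For $z>0$ define
\[
v_0=1,\qquad v_{j+1}=1-\bigl(1-(1-e^{-z})v_j\bigr)^{1/d},\qquad V_d(z)=\sum_{j\ge1}v_j ,
\]
and let $\Psi_\infty(z)=V_d(z)-(e^{z/\td}-1)$.

\begin{theorem}\label{thm:limit}
Fix $\td>d\ge2$. There is a unique $z_\infty\in(0,\infty)$ such that $\Psi_\infty\ge0$ on $(0,z_\infty)$ and $\Psi_\infty\le0$ on $(z_\infty,\infty)$, and
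\[
\lim_{C\to\infty}\frac{\lc(C,d,\td)}{C}=t_\infty(d,\td):=\frac1{1-e^{-z_\infty}} .
\]
Moreover, $t_\infty(d,d+1)\to t_*$ as $d\to\infty$. Hence $t_*$ cannot be replaced by a smaller constant in Theorem~\ref{thm:main}(iii).
\end{theorem}

\begin{proof}
Consider the $d$-profile with $B=e^{-z}$. By \eqref{eq:tauq} and \eqref{eq:profile},
\[
1-q_k\le1-q_k^d\le(1-B)(1-q_{k+1}).
\]
Thus $1-q_{C+1-j}\le(1-B)^j$, and $C-L\le e^z-1$ for all $C$. If $C\to\infty$ with $C-k$ fixed, then $k/L\to1$ and so $\tau_k-q_{k+1}\to0$. Induction on $j$ in \eqref{eq:profile} now gives $1-q_{C+1-j}\to v_j$. By dominated convergence, $C-L_d(z/d)\to V_d(z)$. The same argument for $1$-profiles gives $C-L_1(y)\to e^y-1$. Hence $\Psi_C\to\Psi_\infty$ pointwise.

The function $1-(1-t)^{1/d}$ has nonnegative Taylor coefficients. So each $v_j$, and also the finite quantity $V_d$, is a power series in $1-e^{-z}$ with nonnegative coefficients. It follows that $\Psi_\infty$ is real analytic on $(0,\infty)$. Furthermore, $1-v_1=e^{-z/d}$ and $1-v_{j+1}\ge(1-v_j)^{1/d}$, so
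\begin{equation}\label{eq:vj}
v_j\le z/d^{\,j},\qquad j\ge1 .
\end{equation}
In particular $\Psi_\infty(z)<0$ for large $z$. Therefore $\limsup z_C<\infty$, and $\Psi_\infty$ vanishes on no interval.

By pointwise convergence, $\Psi_\infty\ge0$ below $\limsup z_C$, and $\Psi_\infty\le0$ above $\liminf z_C$. Since $\Psi_\infty$ vanishes on no interval, $z_C$ converges to some $z_\infty\ge z_*$, and no other point has the stated sign property. The limit of $\lc/C$ follows from \eqref{eq:lc} and $C-L_d(z_C/d)\le e^{z_C}-1$.

Now let $\td=d+1$, fix $z>z_*$, and let $d\to\infty$. Then
\[
v_1=\frac zd-\frac{z^2}{2d^2}+O(d^{-3}),\qquad v_2=\frac{z(1-e^{-z})}{d^2}+O(d^{-3}),
\]
and $\sum_{j\ge3}v_j=O(d^{-3})$ by \eqref{eq:vj}. Also $e^{z/(d+1)}-1=\frac zd-\frac z{d^2}+\frac{z^2}{2d^2}+O(d^{-3})$. Hence
\[
\Psi_\infty(z)=\frac{z\,(2-z-e^{-z})}{d^2}+O(d^{-3}),
\]
which is negative for large $d$. For such $d$ we have $z_*\le z_\infty\le z$. As $z>z_*$ was arbitrary, $z_\infty\to z_*$.
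\end{proof}

\section{Numerics}\label{sec:numerics}

The values in this section are illustrations and are not used in the proofs.

By Theorem~\ref{thm:main}(ii), for $C,d\ge2$ the least number of attempts that beats power-of-$d$ at every load is $\lceil(d+\dots+d^C)/C\rceil$. For $d=2$ and $C=2,3,4,5,10$ this number is $3,5,8,13,205$. By contrast, three attempts suffice for every $C$ when $\lambda\ge t_*C$.

For $(d,\td)=(2,3)$, the recursion for $v_j$ gives
\[
\begin{array}{c|ccc}
e^{-z}&V_2(z)&e^{z/3}-1&1/(1-e^{-z})\\\hline
0.040&1.907&1.924&1.0417\\
0.042&1.884&1.877&1.0438
\end{array}
\]
The function $\Psi_\infty$ changes sign between the two rows, so $t_\infty(2,3)\approx1.043$. This is slightly above the value $1.0404$ suggested in \cite{CJPB} from computations with $C\le1000$. Those computations also indicate that $\lc/C$ increases with $C$, a property that we do not prove.

\section{Additional proofs}\label{sec:proofs}

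\subsection{Proof for Section~\ref{sec:model}}\label{sec:proofs-model}

\begin{proof}[Proof of Lemma~\ref{lem:profile}]
Given $x,\ell>0$, set $q_C=e^{-x}$ and define $q_{C-1},\dots,q_0$ successively by
\[
q_k^d=B+(1-B)T_k/\ell .
\]
Each $q_k$ is smooth in $(x,\ell)$ and nonincreasing in $\ell$. Hence $T_0/\ell$ has a negative derivative in $\ell$ and decreases from $\infty$ to $0$. So $q_0=1$ for exactly one $\ell$, which equals $T_0=L$ and is smooth in $x$. Since $T_{k-1}-T_k=kp_k$, with $T_C=0$, taking differences gives \eqref{eq:power} with $\lambda=L/(1-B)$. Backward induction in \eqref{eq:power} shows that the $q_k$ decrease strictly. This proves the first assertion and (a).

Part (b) is the case $d=1$ of (a), together with the standard fact that $Erl_C(\Lambda)$ and the mean of the Erlang law increase strictly with $\Lambda$, from $0$ to $1$ and from $0$ to $C$ respectively. The $1$-profile solves \eqref{eq:retrial} with $\lambda=L_1(y)/(1-e^{-\td y})$.

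Conversely, a nonincreasing solution of \eqref{eq:power} has $0<q_C<1$. Indeed, $q_C=0$ would force $q_0=0$, and $q_C=1$ contradicts the equation for $k=C$. The solution is then strictly decreasing, and summing the equations shows that it is a $d$-profile. In the same way, a solution of \eqref{eq:retrial} is a $1$-profile. By uniqueness of the equilibria, the inverse functions of $\Bp$ and $\Br$ are
\[
e^{-z}\mapsto\frac{L_d(z/d)}{1-e^{-z}}\qquad\text{and}\qquad e^{-z}\mapsto\frac{L_1(z/\td)}{1-e^{-z}} .
\]
These are continuous bijections from $(0,1)$ onto $(0,\infty)$. They tend to infinity as $z\to0$, so they are increasing. Comparing them gives (c).
\end{proof}

\subsection{Proofs for Section~\ref{sec:unique}}\label{sec:proofs-unique}

\begin{proof}[Proof of Lemma~\ref{lem:erlang}]
Let $X$ have the Erlang law and put $M_k=\mathbb E[X\mid X\ge k]$, so that $L=M_0<M_1<\dots<M_C=C$. The derivative of $\log\pi_k$ with respect to $\log\Lambda$ is $M_k-L$. Hence
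\[
\dot y_k=y\,\frac{M_k-L}{C-L},
\]
which increases with $k$.

Let $t_k=\pi_{k+1}/\pi_k=1-p_k/\pi_k$. The ratio $\pi_k/p_k=\sum_{i\ge0}p_{k+i}/p_k$ decreases with $k$, and hence so does $t_k$. Therefore $M_{k+1}-k=1+t_{k+1}+t_{k+1}t_{k+2}+\cdots$ is nonincreasing. From $M_k=(1-t_k)k+t_kM_{k+1}$ we get
\[
\frac{y_{k+1}-y_k}{M_{k+1}-M_k}=\frac{-\log t_k}{1-t_k}\cdot\frac1{M_{k+1}-k},
\]
and both factors are nondecreasing in $k$. The points $(M_k,y_k)$ thus lie on a convex polygonal line from $(L,0)$ to $(C,y)$. This line lies below its chord, which means that $y_k\le\dot y_k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:order}]
As in \cite{CJPB}, we write \eqref{eq:power} as
\begin{equation}\label{eq:rates}
kp_k^P=\Lambda_kp_{k-1}^P,\qquad \Lambda_k=\lambda\sum_{i=0}^{d-1}q_{k-1}^{d-1-i}q_k^i,\qquad \lambda d>\Lambda_1>\dots>\Lambda_C .
\end{equation}
The successive quotients of the sequence $p_k^P/p_k^E$ are $\Lambda_k/\Lambda$. So this sequence is unimodal and, as $C\ge2$, not constant. In particular $\boldsymbol q\ne\boldsymbol\pi$.

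Suppose that the indices at which a finite sequence is positive form an interval $[i,j]$. Its tail sums are then nondecreasing up to $i$, decreasing on $[i,j+1]$, and nonpositive from $j+1$ on. So the indices at which the tail sums are positive form an interval too, possibly empty. Applying this twice to $p_k^P-cp_k^E$, we see that
\[
I_c=\{1\le k\le C:\ \bar q_k>c\,\bar\pi_k\}
\]
is an interval for every $c>0$.

For $c=1$, the first tail sums $q_k-\pi_k$ start from $q_0-\pi_0=0$. By the description above, they are nonnegative up to some index and nonpositive afterwards. Their total is zero, so $\bar q_k\le\bar\pi_k$ for all $k$, with equality at $k=1$. Finally, suppose that $c=\bar q_k/\bar\pi_k<\bar q_{k+1}/\bar\pi_{k+1}$ for some $k$. Then $c<1$, and $I_c$ contains $1$ and $k+1$ but not $k$, which is impossible.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bounds}]
By \eqref{eq:rates}, the law $p^P$ is smaller in the likelihood ratio order than the Erlang law with offered load $\lambda d$. Comparing means gives $\Lambda\le\lambda d$, that is, $\kappa\le r$.

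Let $W_k=\sum_{j\le k}(k-j)p_j=k-L+\bar q_{k+1}$. By Lemma~\ref{lem:order}, $W_k^P\le W_k^E$ for all $k\le C$. Fix $1\le k<C$ and put $\gamma=W_k/W_{k+1}$. Then
\begin{equation}\label{eq:W}
L(1-\tau_k)=\sum_{j\le k}jp_j=W_{k+1}\bigl(k-(k+1)\gamma\bigr).
\end{equation}
The number $\gamma$ is the average of the decreasing function $(k-j)/(k+1-j)$ under the weights $(k+1-j)p_j$, $0\le j\le k$. Let $\gamma(A)$ be its value for the Erlang law with offered load $A$. The likelihood ratio order gives $\gamma^P\ge\gamma(\lambda d)$. Moreover, $A\gamma(A)$ is the average of $j$ under the weights $(k+1-j)A^j/j!$, so it increases with $A$. Therefore
\[
\gamma^P\ge\frac{\Lambda}{\lambda d}\,\gamma^E=\frac\kappa r\,\gamma^E,
\]
and \eqref{eq:W} yields
\begin{equation}\label{eq:W2}
L(1-\tau_k^P)\le L(1-\tau_k^E)+\Bigl(1-\frac\kappa r\Bigr)(k+1)W_k^E .
\end{equation}

Let $F_j=\sum_{i\le j}p_i^E$ and $b_j=p_j^E/F_j=Erl_j(\Lambda)$. Since $b_j$ decreases with $j$, we have $W_k^E=\sum_{j<k}p_j^E/b_j\le F_{k-1}/b_k$. Also $L(1-\tau_k^E)=\Lambda F_{k-1}$. By the Erlang recursion,
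\[
\frac{(k+1)W_k^E}{L(1-\tau_k^E)}\le\frac{k+1}{\Lambda b_k}=\frac1{b_{k+1}}-1\le\frac r\beta .
\]
Inserting this in \eqref{eq:W2} gives \eqref{eq:K1}, because $1+(r-\kappa)/\beta=(1-\kappa)/\beta$.

For $k=C-1$ we have $\tau^P_k=s/\rho$ and $\tau^E_k=\beta/\rho$. So \eqref{eq:K1} reads $\beta(\rho-s)\le(1-\kappa)(\rho-\beta)$, or
\[
\beta\le\frac{\rho(1-\kappa)}{\rho+u-\kappa}.
\]
This is the first inequality in \eqref{eq:K2}. Its right side increases with $\rho$, since $u>\kappa$, and replacing $\rho$ by $1$ gives the second.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
By Lemmas~\ref{lem:linear} and~\ref{lem:erlang}, $J_k^E+\Xi_k^E=\delta_k^E/a_k^E\ge0$. The claim therefore holds whenever
\[
a_k^P\le a_k^E\qquad\text{and}\qquad J_k^P\le J_k^E .
\]
Steps 1 and 2 prove these inequalities for $k\le C-2$. Step 3 proves the second for $k=C-1$. The first can fail for $k=C-1$, and Step 4 deals with this.

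\medskip\noindent\emph{Step 1: $a_k^P\le a_k^E$ for $1\le k\le C-2$.}
Clearly $a_k^P\le\kappa$. Since $1-\pi_{C-2}=\prod_{j=C-2}^C(1-Erl_j(\Lambda))\le r^3$, we have
\[
a_k^E\ge1-\frac{\beta}{1-r^3}=1-\frac1{1+r+r^2}.
\]
It is thus enough to show that $(1-\kappa)(1+r+r^2)\ge1$. By \eqref{eq:kappa}, we can write $\kappa=f-f^2/2$ with $0<f\le u$. Put $n=1+f^2/2$. Then $1-\kappa=n-f$, and \eqref{eq:K2} gives $r\ge f/(1+f-\kappa)=f/n$. As $n^2\ge2f$,
\[
(1-\kappa)(1+r+r^2)\ge n-\frac{f^3}{n^2}\ge n-\frac{f^2}2=1 .
\]

\medskip\noindent\emph{Step 2: $J_k^P\le J_k^E$ for $1\le k\le C-2$.}
Let $z=d\,x$ and $\eta(t)=t/(e^t-1)$. The value of $\theta\log(1+1/\theta)$ is $\eta(z)$ for $\boldsymbol q$ and $\eta(y)$ for $\boldsymbol\pi$. Since $\log(1+1/t)$ decreases and $t\log(1+1/t)$ increases,
\[
J_k^P\le\eta(z)\,\frac{1-\tau_k^P}{\tau_k^P},\qquad
J_k^E\ge\eta(y)\log\frac1{\tau_k^E}\ge\eta(y)(1-\tau_k^E).
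\]
By \eqref{eq:tauq} and \eqref{eq:profile}, $\tau_k^P\ge q_{C-1}\ge q_C^{1/d}=e^{-z/d^2}$. In view of \eqref{eq:K1}, it suffices to prove that
\begin{equation}\label{eq:step2}
(1-\kappa)\,\eta(z)\,e^{y+z/d^2}\le\eta(y)\qquad\text{for }z\ge(d+1)y .
\end{equation}
The function $\eta(t)e^{t/2}=(t/2)/\sinh(t/2)$ is decreasing. If $d\ge3$, then $z\ge4y$ implies $y+z/d^2\le(z-y)/2$, and \eqref{eq:step2} follows.

If $d=2$, then $1-\kappa=(1+e^{-z})/2$, and the left side of \eqref{eq:step2} decreases with $z$. At $z=3y$ the inequality becomes
\[
3\beta^{1/4}(1+\beta^3)\le2(1+\beta+\beta^2).
\]
For $\beta\le1/6$ this holds because $3\beta^{1/4}<2$. For $\beta\ge1/6$, we bound the left side by $\frac94+\frac34\beta+3\beta^3$. The right side exceeds this bound by $\frac14(1-\beta)(6\beta-1)(2\beta+1)\ge0$.

\medskip\noindent\emph{Step 3: $J_{C-1}^P\le J_{C-1}^E$.}
From now on we drop the index $C-1$. Recall that $\tau^P=s/\rho<1$ and $\tau^E=\beta/\rho<1$. With $\nu=s^{1-d}-s$, a change of variables gives
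\[
J^E=\int_\beta^\rho\frac1r\log\Bigl(1+\frac rw\Bigr)dw,\qquad
J^P=\int_s^\rho\frac1\nu\log\Bigl(1+\frac\nu w\Bigr)dw .
\]
We use the bounds $2t/(2+t)\le\log(1+t)\le t/\sqrt{1+t}$ for $t\ge0$. The first integrand is at least the convex function $2/(2w+r)$, to which we apply Jensen's inequality. The second is at most $(w(w+\nu))^{-1/2}\le s^{(d-1)/2}w^{-1/2}$. Hence
\begin{equation}\label{eq:top}
J^E\ge\frac{2(\rho-\beta)}{1+\rho},\qquad
J^P\le2s^{(d-1)/2}\bigl(\sqrt\rho-\sqrt s\bigr)\le\frac\rho2 .
\end{equation}

Suppose first that $\rho\le1/2$. We have $L\ge C\beta+(C-1)p^E_{C-1}$ and $p^E_{C-1}=C\beta/\Lambda=\beta r/\rho$. Thus $\rho\ge\beta(1+r)=\beta(2-\beta)$. This forces $\beta<1/3$, and then $\beta\le3\rho/5$. So $J^E\ge8\rho/15>J^P$.

Suppose now that $\rho\ge1/2$. By \eqref{eq:K2} and \eqref{eq:top}, it suffices to show that
\begin{equation}\label{eq:step3}
s^{(d-1)/2}(1+\rho)\,G_d\le\rho\bigl(\sqrt\rho+\sqrt s\bigr),\qquad G_d=\rho+u-\int_s^1w^{d-1}dw ,
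\end{equation}
for all $s\in(0,1)$, $\rho\in[\frac12,1]$ and $d\ge2$. We have $G_d\ge(1+u^2)/2\ge u$ and $G_{d+1}-G_d\le u^2/2$. Therefore
\[
\sqrt s\,G_{d+1}\le(1-u/2)(1+u/2)\,G_d\le G_d,
\]
and we may assume that $d=2$. In that case \eqref{eq:step3} is equivalent to
\[
\sqrt s\,\Bigl(\rho^{1/2}+\frac{u^2}{2}\bigl(\rho^{-1/2}+\rho^{-3/2}\bigr)\Bigr)\le1 .
\]
The left side is convex in $\sqrt\rho$, so we check the two endpoints. At $\rho=1$ its square is $(1-u)(1+u^2)^2\le1-u^4$. At $\rho=\frac12$ we need $\sqrt s\,(1+3u^2)\le\sqrt2$. Since $u\sqrt s\le2/(3\sqrt3)$,
\[
\sqrt s\,(1+3u^2)\le\sqrt s+\frac2{\sqrt3}(1-s)\le\frac2{\sqrt3}+\frac{\sqrt3}8<\sqrt2 .
\]

\medskip\noindent\emph{Step 4: conclusion for $k=C-1$.}
We have $1/a^E=1+\rho/r$ and $1/a^P=d(1+\rho/\nu)$. Hence
\[
\frac1{a^E}-\frac1{a^P}=\rho A-(d-1),\qquad\text{where }A=\frac1r-\frac d\nu .
\]
If $\rho A\le d-1$, then $a^P\le a^E$, and Step 3 finishes the proof. Let $g(s)=1+s+\dots+s^{d-1}$. Then $\kappa/u=g/d$ and $1/u-d/\nu=g'/g$, so \eqref{eq:K2} gives
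\begin{equation}\label{eq:A}
A\le1-\frac gd+\frac{g'}{g}.
\end{equation}
For $d\ge4$ we have $g'\le(d-2)g$, because $1+(d-1)s^{d-2}\le(d-2)(1+s^{d-2})$ and the other coefficients of $g'$ are at most $d-2$. For $d=3$ we have $g'\le g+\frac14$. As $g\ge1$, in both cases \eqref{eq:A} gives $A<d-1$.

There remains the case $d=2$ with $\rho A>1$. Here \eqref{eq:A} reads $A\le\frac u2+\frac1{2-u}$, and $A>1$ forces $u>2-\sqrt2$. On $[2-\sqrt2,1]$ we have
\[
\frac u2+\frac1{2-u}\le\frac{6u}{2+u^2}-\frac12,
\]
since the left side is convex, the right side is concave, and they agree at both endpoints. By \eqref{eq:K2}, $r\ge2u/(2+u^2)$, so $A\le3r-\frac12$. Put $\varepsilon=A-1/\rho>0$. Then \eqref{eq:top} gives
\begin{align}
J^E-J^P&\ge\frac{6\rho+2A-5}{3(1+\rho)}-\frac\rho2\nonumber\\
&=\frac{(1-\rho)(4-6\rho+3\rho^2)}{6\rho(1+\rho)}+\frac{2\varepsilon}{3(1+\rho)}\ \ge\ \frac\varepsilon3 .\label{eq:gap}
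\end{align}

Since $1/a^E=1/a^P+\rho\varepsilon$, the desired inequality $a^P(J^P+\Xi^E)\le a^E(J^E+\Xi^E)$ is equivalent to
\[
\rho\,\varepsilon\,(J^P+\Xi^E)\le\frac{J^E-J^P}{a^P}.
\]
The right side is at least $2\varepsilon/3$, by \eqref{eq:gap} and $a^P\le\frac12$. For the left side, note that $\sigma^E\ge0$ because $L_1$ is decreasing. So \eqref{eq:Xi} gives
\[
\Xi^E=\log\frac1\rho-\sigma^E\le\frac12\Bigl(\frac1\rho-\rho\Bigr).
\]
Together with $J^P\le\rho/2$, this bounds the left side by $\varepsilon/2$, which completes the proof.
\end{proof}

\end{document}
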